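# Optimal Quasi-Polynomial Classical Simulation of Quantum Walks on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time quantum walks were introduced by Farhi and Gutmann as a way to search decision trees. They found trees that the quantum walk penetrates exponentially faster than the random walk, but other classical algorithms solved their examples in polynomial time. Exponential walk speedups were later obtained on graphs with cycles. We determine the largest possible speedup on trees. First, on every bounded-degree weighted tree, a classical local algorithm samples the position of the walk at time $t$, up to inverse polynomial error, in time $t^{O(\log t)}$, regardless of the size of the tree. Hence whenever the quantum walk reaches level $n$ in polynomial time, a classical algorithm does so in time $n^{O(\log n)}$. Second, we construct unweighted binary trees that the quantum walk penetrates in polynomial time and on which every classical algorithm needs $n^{\Omega(\log n)}$ queries. The algorithm's error formula resembles that of Lanczos Push, a recent local method for resistance distance. On a tree, the error of an inexact resolvent recursion can be sampled and subtracted, which avoids the $\ell_1$ factors that are otherwise exponential.

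## 1 Introduction

Searching a tree from its root is a basic task in computing. Farhi and Gutmann [10] proposed to do it quantum mechanically: start at the root, evolve under the graph Laplacian, and measure the position. Walks on trees have since led to quantum algorithms for evaluating formulas [3, 9] and for backtracking [17].

However, the limits of these walks have remained unclear. The trees of [10] separate the quantum walk from the random walk, but, as that paper notes, not from all classical algorithms. Childs et al. [6] obtained a true exponential separation by joining two trees with a random cycle, and later exponential and subexponential separations also use graphs with cycles [12, 13, 18]. The best separation we know of on trees is due to Zhan, Kimmel and Hassidim [23]. It is polynomial versus $n^{\Omega(\log\log n)}$, for evaluating formulas of depth $n$ under a promise. We know of no earlier subexponential classical simulation that works on all trees.

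This leaves the following question: *how much faster than every classical algorithm can a quantum walk penetrate a tree?* We show that the answer is polynomial versus $n^{\Theta(\log n)}$.

A related method is the Lanczos Push algorithm of Yang, Lin, Li, Liao and Wang [22]. It runs a three-term recurrence inexactly on purpose, so that only part of the graph is visited. Its analysis writes the error at the query vertex as a sum of local defects, each carried there by a Chebyshev polynomial of the second kind. That sum is bounded through $\ell_1$ norms, which can be exponential on trees.

We use an analogous error formula for the resolvent, but we estimate the sum and subtract it. On a tree, the defect at a vertex is weighted by the *square* of the computed amplitude there, and these squares can be sampled by walking down the tree. Polynomially many paths then turn an error $\delta$ into roughly $\delta^2$ (Section 3). The gained accuracy lets us lengthen the simulated time by a constant factor, so $O(\log t)$ nested stages reach time $t$ (Section 4). Finally, we show that the resulting exponent is optimal up to a constant, even for the Laplacian of an unweighted binary tree (Section 5).

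## 2 Preliminaries

### 2.1 Notations and Concepts

Let $\mathcal T$ be a finite tree with root $o$, in which each vertex has at most $\Delta\ge2$ children. The *level* of a vertex is its distance from $o$. A *tree matrix* is a real symmetric matrix $H$ with $H_{uv}=0$ unless $u=v$ or $u,v$ are adjacent. We write $h_u=H_{uu}$, and $w_c$ for the entry between $c$ and its parent. Complex Hermitian matrices reduce to this case, because a diagonal unitary replaces each $w_c$ by $|w_c|$.

A query at $u$ returns $h_u$, the children of $u$, and their weights. Arithmetic operations and uniform random reals have unit cost. Unmarked norms are Euclidean or spectral. In Sections 3 and 4 we assume $\|H\|\le1$.

**Definition 2.1.** The *quantum walk* generated by $H$ is at $u$ at time $t$ with probability $|e_u^Te^{-itH}e_o|^2$.

**Definition 2.2** (following [10])**.** Consider a family of binary trees, each with a target level $n$, and let $H$ be the graph Laplacian. The family is *quantum penetrable* if there is a constant $c$ with the following property. In every tree of the family that has a vertex at level $n$, the walk is at level $n$ with probability at least $n^{-c}$ at some time $t\le n^c$.

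Let $H_v$ be the principal submatrix on the subtree rooted at $v$. For non-real $z$, put $g_v(z)=e_v^T(H_v-z)^{-1}e_v$. Schur complementation gives the standard formulas [1, 2]

$$
\frac1{g_v}=h_v-z-\sum_{c\text{ child of }v}w_c^2g_c,\qquad e_u^T(H_v-z)^{-1}e_v=g_v\prod_{c\in(v,u]}(-w_cg_c). \tag{1}
$$

Here $(v,u]$ is the path from $v$ to $u$ without $v$.

Let $U_j$ be the Chebyshev polynomials of the second kind, so $|U_{j-1}|\le j$ on $[-1,1]$. For $0<|\omega|<1$ and $z(\omega)=(\omega+\omega^{-1})/2$, their generating function is

$$
(H_v-z(\omega))^{-1}=-2\sum_{j\ge1}\omega^jU_{j-1}(H_v). \tag{2}
$$

Thus $F_v(\omega):=g_v(z(\omega))$ is a power series $\sum_{j\ge1}a_j\omega^j$ with $|a_j|\le2j$.

### 2.2 Existing Methods and Their Limits

**Table 1.** Classical cost on bounded-degree graphs when the walk time and the inverse error are polynomial in $n$.

| Type | Result | Graphs | Cost |
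|---|---|---|---|
| Upper bound | Exact recurrence | all | $2^{\mathrm{poly}(n)}$ |
| Upper bound | **Section 4** | trees | $n^{O(\log n)}$ |
| Lower bound | Welded trees [6] | with cycles | $2^{\Omega(n)}$ |
| Lower bound | Formula evaluation [23] | trees | $n^{\Omega(\log\log n)}$ |
| Lower bound | **Section 5** | unweighted binary trees | $n^{\Omega(\log n)}$ |

**Exact recurrences.** The Chebyshev and Lanczos recurrences apply a degree-$k$ polynomial by visiting the ball of radius $k$, at cost $\Delta^{O(k)}$. Exponential dependence on $k$ is unavoidable for general sparse matrices [18].

**Lanczos Push.** This method [22] discards small updates. Its cost bound includes the $\ell_1$ norms of the iterates and of $T_k(P)e_o$, where $P$ is the random-walk matrix and $T_k$ is the Chebyshev polynomial of the first kind. On the 3-regular tree, level $k$ alone contributes $(4/3)^{k-1}$ to the latter norm.

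## 3 A Pruned Refinement Method

Throughout Sections 3 and 4, $K>\Delta$ is an even integer that exceeds a sufficiently large absolute constant, and

$$\delta=K^{-90}.$$

We call $z$ *admissible* if $|z|\le2$ and $\eta:=|\operatorname{Im}z|\ge K^{-3}$. We describe the case $\operatorname{Im}z>0$. The other case follows by complex conjugation.

Fix a vertex $v$. A *table* assigns a number $\tilde g_u$ to every vertex $u$ in the subtree of $v$. It is *accurate* if $|\tilde g_u-g_u(z)|\le\delta$ for all $u$. The table may be huge, but we read only a few entries. Its *defects* and *amplitudes* are

$$
\xi_u=\frac1{\tilde g_u}-\Big(h_u-z-\sum_{c\text{ child of }u}w_c^2\tilde g_c\Big),\qquad \tilde x_u=\tilde g_v\prod_{c\in(v,u]}(-w_c\tilde g_c). \tag{3}
$$

In [22], a defect introduced at step $j$ reaches step $l$ through $U_{l-j}$. By (2), the generating function of these propagators is the resolvent. In our setting an analogous error formula takes the following form.

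**Lemma 3.1.** *For an accurate table at an admissible point:*

1. *$0<\operatorname{Im}\tilde g_u\le2/\eta$ and $|\xi_u|\le K^7\delta\le\eta/2$ for all $u$.*
2. *$\|\tilde x-(H_v-z)^{-1}e_v\|\le2K^{13}\delta$.*
3. *$\big|g_v-\tilde g_v-\sum_u\tilde x_u^2\xi_u\big|\le4K^{23}\delta^2$.*

The sum in part 3 can have exponentially many terms, all too small to survive a threshold. We therefore prune at random. Put $\eta_u=\eta-\operatorname{Im}\xi_u$. A *descent* starts at $v$. At a vertex $u$, it stops with probability proportional to $\eta_u$, and moves to a child $c$ with probability proportional to $w_c^2\operatorname{Im}\tilde g_c$.

**Lemma 3.2.** *For an accurate table at an admissible point, the descent stops at $u$ with probability*

$$\pi(u)=\frac{\eta_u|\tilde x_u|^2}{\operatorname{Im}\tilde g_v}\ge\frac{|\tilde x_u|^2}{4K^6}.$$

*It makes more than $K^8$ moves with probability at most $e^{-K^2/8}$.*

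We abort a descent, and report failure, if it exceeds $K^8$ moves or meets a nonpositive $\operatorname{Im}\tilde g_u$ or $\eta_u$.

> **Algorithm 1: Refine$(v,z,\tilde g)$**
>
> 1. Run $K\delta^{-2}$ independent descents from $v$.
> 2. For a descent that stops at $u$, record $Y=\operatorname{Im}\tilde g_v\cdot\dfrac{\tilde x_u^2}{|\tilde x_u|^2}\cdot\dfrac{\xi_u}{\eta_u}$.
> 3. Return $\tilde g_v$ plus the average of the recorded values.

**Theorem 3.3.** *Algorithm 1 reads at most $K^{191}$ table entries and takes $K^{O(1)}$ further operations. For an accurate table at an admissible point, its output is within $K^{24}\delta^2$ of $g_v(z)$, except with probability $5e^{-K/2}$.*

**A running example.** Take one edge $oc$ of weight 1, zero diagonal, and $z=i$. Then $g_c=i$ and $g_o=0.5i$. The table $\tilde g_c=1.1i$, $\tilde g_o=0.55i$ has defects $\xi_c\approx0.091i$ and $\xi_o\approx0.282i$. A descent stops at $o$ with probability $0.395$ and at $c$ otherwise. The expected output is $0.498025i$, so the error falls from $0.05$ to about $0.002$.

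## 4 A Multilevel Simulation Method

### 4.1 The Multilevel Algorithm

Values of $F_v$ on the circle $|\omega|=e^{-s}$ describe the walk up to times of order $1/s$. We approach the unit circle in stages. Put $M=K^2$ and

$$s_\ell=(2/3)^\ell,\qquad r_\ell=e^{-s_\ell},\qquad \Omega_\ell=\{r_\ell e^{i\pi(2q+1)/M}:0\le q<M\}.$$

Given approximate values $\hat F$ on $\Omega_\ell$, define

$$
\hat a_j=\frac1M\sum_{\omega\in\Omega_\ell}\hat F(\omega)\,\omega^{-j},\qquad N_\ell=\Big\lfloor\frac{2\ln(1/\delta)}{s_\ell}\Big\rfloor. \tag{4}
$$

**Lemma 4.1.** *Suppose $s_\ell\ge1/K$. Let $F(\omega)=\sum_{j\ge1}a_j\omega^j$ have scalar or vector coefficients with $\|a_j\|\le2j$, and let $\|\hat F-F\|\le\gamma$ on $\Omega_\ell$.*

1. *The point $z(\omega)$ is admissible for every $\omega\in\Omega_\ell$.*
2. *$\|\hat a_j-a_j\|\le(\gamma+\delta^2)r_\ell^{-j}$ for $1\le j\le M$.*
3. *If $\gamma=K^{24}\delta^2$, then $\sum_{j=1}^{N_\ell}\hat a_j\omega^j$ is within $\delta$ of $F$ on the circle $|\omega|=r_{\ell+1}$.*

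Refinement followed by extrapolation therefore restores the error $\delta$ on the next circle.

> **Algorithm 2: Approx$(v,\ell)$**
>
> 1. If $\ell=0$, compute the first $\lceil200\ln K\rceil$ coefficients of $F_v$ by the exact Chebyshev recurrence, and return that polynomial.
> 2. Start an empty cache. The first time an entry at $u$ is needed, compute and store $p_u=\mathrm{Approx}(u,\ell-1)$, using fresh randomness.
> 3. For each $\omega\in\Omega_{\ell-1}$, let $\hat F(\omega)$ be the output of Refine at $(v,z(\omega))$ with the table $\tilde g_u=p_u(\omega)$.
> 4. Return the polynomial $\sum_{j=1}^{N_{\ell-1}}\hat a_j\omega^j$ defined by (4).

### 4.2 Analysis of the Multilevel Algorithm

**Theorem 4.2.** *If $s_\ell\ge1/K$, then $\mathrm{Approx}(v,\ell)$ runs in time $\Delta^{O(\log K)}K^{O(\ell)}$. With probability at least $1-e^{-K/4}$, it returns a polynomial within $\delta$ of $F_v$ on $|\omega|=r_\ell$.*

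By (2), any polynomial in $H$ applied to $e_o$ is close to a short linear combination of resolvent columns. Descents sample from each column, and rejection sampling handles the combination. This gives the main upper bound.

**Theorem 4.3.** *Let $H$ be a tree matrix with $\|H\|\le1$. Let $k\ge2$, let $f$ be a complex polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$, and let $\epsilon\in(0,1)$. Put $\psi=f(H)e_o$ and $K=\Theta(\Delta+k+1/\epsilon)$. There is a randomized classical algorithm with running time*

$$\Delta^{O(\log K)}K^{O(\log k)}\le K^{O(\log K)}$$

*that does the following.*

1. *It estimates $e_o^Tf(H)e_o$ within $\epsilon$, with probability at least $1-\epsilon$.*
2. *If $\|\psi\|\ge\epsilon$, it outputs a vertex whose law is within total variation distance $\epsilon$ of $|\psi_u|^2/\|\psi\|^2$.*

**Corollary 4.4.** *The quantum walk at time $t$ can be sampled within total variation distance $\epsilon$ in time $K^{O(\log K)}$, where $K=\Theta(\Delta+t+1/\epsilon)$. In every quantum penetrable family, a classical algorithm finds a vertex at level $n$, if one exists, with probability at least $2/3$ in time $n^{O(\log n)}$.*

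**Scope of the result.** We assume no spectral gap, sign pattern, symmetry or $\ell_1$ bound. A degree-$k$ polynomial sees only $k$ levels, so the theorem also applies to infinite trees, including trees with semi-infinite tails attached. It covers the return amplitudes used in walk-based formula evaluation as well. It does not cover arbitrary quantum query algorithms, since any oracle problem can be written into the leaves of a tree.

## 5 Lower Bounds

We now show that the exponent in Corollary 4.4 is optimal up to a constant. Let $B$ be a sufficiently large power of two, and let $J=\log_2B$. Write $R(\cdot)$ for randomized query complexity with error $1/3$. All constants in this section are absolute.

**A formula of means.** Consider a formula $\Phi$ with gate layers $0,\dots,2B^2$, numbered from the top. Gates in even layers take the arithmetic mean of their children, and gates in odd layers take the harmonic mean. Gates in the last layer have $B$ children, which are distinct variables. All other gates have $B^B$ children. Written with binary means, $\Phi$ has depth $D\le B^4$. It computes the effective conductance of a series-parallel network.

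For a bit string $x$, let $\operatorname{val}(x)$ be the output of $\Phi$ when variable $p$ equals $1+2x_p$. Define a partial Boolean function by

$$
P(x)=\begin{cases}1&\text{if }|\operatorname{val}(x)-2|\le e^{-B},\\0&\text{if }|\operatorname{val}(x)-3/2|\le e^{-B}.\end{cases}
$$

Let $P_0$ be the identity on one bit, and let $P_j$ apply $P$ to the outputs of copies of $P_{j-1}$ on disjoint inputs. It is defined when all intermediate values are defined.

**Lemma 5.1.** *$R(P)\ge\sqrt B/2$, and $R(P_J)\ge B^{\Omega(\log B)}$.*

**Arithmetic with unweighted trees.** From now on $H$ is the graph Laplacian. The *value* of a subtree hanging below a parent is $g_v(z)$ at its top vertex. By (1), a non-root vertex with $m$ children has

$$g_v=\Big(m+1-z-\sum_cg_c\Big)^{-1}.$$

At $z=1$ we take values in the Riemann sphere. A leaf has value $\infty$. A vertex with one child applies $\alpha(g)=1/(1-g)$, whose iterates are $\alpha^2(g)=1-1/g$ and $\alpha^3(g)=g$. Paths with two and three vertices therefore have values $0$ and $1$.

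A vertex with two children has value $\alpha(g_1+g_2-1)$. Placing two one-child vertices above it gives the gadget $\mathrm{Join}(g_1,g_2)=g_1+g_2-1$. We obtain the constants $-1=\mathrm{Join}(0,0)$ and $2=\alpha^2(-1)$, and then

$$
\begin{aligned}
\mathrm{Inv}(g)&=\mathrm{Join}(\alpha^2(g),0)=-1/g,\\
\mathrm{Sum}(g_1,g_2)&=\mathrm{Join}(\mathrm{Join}(g_1,g_2),2)=g_1+g_2.
\end{aligned}
$$

These give every fixed integer and the constant $1/2$. We write $+$ for Sum. An argument used several times is supplied by identical copies of its subtree. Define

$$
\begin{aligned}
\mathrm{AM}(g_1,g_2)&=\mathrm{Inv}\big(\mathrm{Inv}(g_1+g_2)+\mathrm{Inv}(g_1+g_2)\big),\\
\mathrm{HM}(g_1,g_2)&=\mathrm{Inv}\big(\mathrm{AM}(\mathrm{Inv}\,g_1,\mathrm{Inv}\,g_2)\big),\\
\mathrm{Amp}(g)&=g+g+g+g+(-5),\\
\mathrm{Sw}(\beta;g_0,g_1)&=\mathrm{Inv}(\mathrm{Inv}\,g_0+\mathrm{Inv}\,\tau)+\mathrm{Inv}(\mathrm{Inv}\,g_1+\tau),
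\end{aligned}
$$

where $\tau=\mathrm{Inv}(\beta+(-1))+\tfrac12$.

At $z=1$, the first two gadgets compute the arithmetic and harmonic means. Amp sends $3/2$ to $1$ and $2$ to $3$. The switch Sw returns $g_0$ when $\beta=1$, since then $\tau=\infty$. It returns $g_1$ when $\beta=3$, since then $\tau=0$. Its inputs $g_0$ and $g_1$ are each used once, at the same depth.

Let $\mathcal S_0(x)$ be the gadget for the constant $1+2x$. Build $\mathcal S_j$ by implementing $\Phi$ with AM and HM, substituting the trees $\mathcal S_{j-1}$ for its variables, and placing Amp on top. Its depth is $O((j+1)D)$.

**Lemma 5.2.** *There is a constant $\Lambda\ge2$ with the following property. Let $\eta=B^{-8}\Lambda^{-J}$ and $z=1+i\eta$. For every $x$ in the domain of $P_J$, the value of $\mathcal S_J(x)$ at $z$ is $1+2P_J(x)+O(B^{-4})$.*

**The hard trees.** Let $\mathbf x=(x^1,\dots,x^B)$ consist of inputs in the domain of $P_J$, and put $\sigma=(P_J(x^1),\dots,P_J(x^B))$. The root $o$ has one child, at which a complete binary arrangement of $B$ stages of switches begins. Every switch in stage $i$ takes its control $\beta$ from $\mathcal S_J(x^i)$. The last stage has $2^B$ open slots, which we call *terminals* and index by $\{0,1\}^B$.

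In $\mathcal T^\circ(\mathbf x)$, every terminal is a path of three vertices. In $\mathcal T(\mathbf x)$, terminal $\sigma$ is instead a path of $3B^5$ vertices, and its leaf is the *exit*. The level $n=\Theta(B^5)$ of the exit does not depend on $\mathbf x$. Every vertex outside the long path has level $O(JD)<n$.

**Lemma 5.3.** *There is $T=n^{O(1)}$ such that, on every $\mathcal T(\mathbf x)$, the quantum walk at a uniformly random time in $[0,T]$ is at the exit with probability at least $1/(16T^2)$.*

**Theorem 5.4.** *The trees $\mathcal T(\mathbf x)$ and $\mathcal T^\circ(\mathbf x)$ form a quantum penetrable family of unweighted binary trees. On this family, a classical algorithm needs $n^{\Omega(\log n)}$ queries to find a vertex at level $n$, or to decide whether one exists, with probability $2/3$.*

## 6 Related Work

**Quantum speedups on trees.** The closest earlier result is that of Zhan, Kimmel and Hassidim [23]. They also compose a small separation recursively, in the spirit of recursive Fourier sampling [5]. Each level of their construction gains a logarithmic factor, whereas each level of ours gains a polynomial factor. Jeffery and Kimmel [15] relate quantum formula evaluation to resistance in series-parallel networks. Our classical lower bound uses the composition theorem of [11] and an elementary case of the direct product theorem of [20]. Its hard distribution is built from the Wright–Fisher model.

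**Inexact recurrences.** Deliberate pruning and an analogous error formula appear in [22], whose analysis follows [19]. Bakshi and Tang [4] sparsify the Clenshaw recurrence for matrices of small Frobenius norm, and Hajlasz et al. [14] study dimension-independent iterations for eigenvalues of sparse matrices.

Several of our ingredients are classical. Lemma 3.1 is a Newton-type correction for a recursive system (compare [8]). Lemma 3.2 combines the Ward identity for resolvents [2] with Knuth's path sampling [16]. Lemma 4.1 is a form of stable analytic extrapolation [7], and rejection sampling from a linear combination follows Tang [21]. The new step is to alternate sampled correction with extrapolation, so that the required accuracy stays inverse polynomial through all stages.

## 7 Conclusion

Quantum walks on trees can be simulated classically in quasi-polynomial time, and some unweighted binary trees require this much. The largest advantage in the decision-tree problem of Farhi and Gutmann is therefore polynomial versus $n^{\Theta(\log n)}$, and an exponential speedup by such a walk requires cycles. We have not optimized the constants in the exponents, and we do not claim that the algorithm is practical.

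## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 3.1

Every eigenvalue $\lambda$ of $H_u$ satisfies $\eta\le|\lambda-z|\le3$. The spectral theorem gives $|g_u|\le1/\eta$ and $\operatorname{Im}g_u\ge\eta/9$. Hence

$$\eta/18\le\operatorname{Im}\tilde g_u\le|\tilde g_u|\le2/\eta.$$

Subtracting (1) from (3) and using $\sum_cw_c^2\le\|H\|^2\le1$, we get

$$|\xi_u|\le\Big|\frac1{\tilde g_u}-\frac1{g_u}\Big|+\delta\le\Big(\frac{162}{\eta^2}+1\Big)\delta\le K^7\delta.$$

This proves part 1.

Let $\Xi=\operatorname{diag}(\xi_u)$. By (3), the entry of $(H_v+\Xi-z)\tilde x$ at $v$ is $\tilde x_v/\tilde g_v=1$. At any other vertex $u$, with parent $p$, the entry is $w_u\tilde x_p+\tilde x_u/\tilde g_u=0$.

Put $G=(H_v-z)^{-1}$. Since $\|G\|\le1/\eta$ and $\|\Xi\|\le\eta/2$, the inverse $\tilde G=(H_v+\Xi-z)^{-1}$ exists and has norm at most $2/\eta$. The calculation above shows that $\tilde x=\tilde Ge_v$. The resolvent identity gives

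$$G-\tilde G=G\Xi\tilde G=\tilde G\Xi\tilde G+\tilde G\Xi G\Xi\tilde G.$$

The middle expression has norm at most $2\eta^{-2}K^7\delta\le2K^{13}\delta$, which proves part 2. Since $\tilde G^T=\tilde G$, the $(v,v)$ entry of $\tilde G\Xi\tilde G$ is $\sum_u\tilde x_u^2\xi_u$. The last term has norm at most $4\eta^{-3}K^{14}\delta^2\le4K^{23}\delta^2$, which proves part 3. ∎

### A.2 Proof of Lemma 3.2

Taking imaginary parts in (3) gives

$$\eta_u+\sum_cw_c^2\operatorname{Im}\tilde g_c=\frac{\operatorname{Im}\tilde g_u}{|\tilde g_u|^2}.$$

A descent at $u$ therefore moves to $c$ with probability $w_c^2|\tilde g_u|^2\operatorname{Im}\tilde g_c/\operatorname{Im}\tilde g_u$. It stops with probability $\eta_u|\tilde g_u|^2/\operatorname{Im}\tilde g_u$. Along a path the imaginary parts telescope, which gives the formula for $\pi(u)$. The lower bound follows from $\eta_u\ge\eta/2$ and $\operatorname{Im}\tilde g_v\le2/\eta$.

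The children of any vertex have total weight at most $2/\eta$. The stopping probability at each vertex is thus at least $\eta^2/(\eta^2+4)\ge K^{-6}/8$, and the tail bound follows. ∎

### A.3 Proof of Theorem 3.3

There are $K^{181}$ descents. Each visits at most $K^8+1$ vertices and reads at most $\Delta+1\le K$ entries at each. This gives the cost bound.

First let the descents run without the length limit. Lemmas 3.1 and 3.2 give

$$\mathbb EY=\sum_u\tilde x_u^2\xi_u,\qquad |Y|\le4K^{13}\delta.$$

Apply Hoeffding's inequality to the real and imaginary parts of the average. Each deviates from its mean by more than $4K^{13}\delta^2$ with probability at most $2e^{-K/2}$. If neither does, Lemma 3.1(3) bounds the total error by $(4K^{23}+8K^{13})\delta^2\le K^{24}\delta^2$.

Finally, some descent exceeds the length limit with probability at most $K^{181}e^{-K^2/8}\le e^{-K/2}$. ∎

### A.4 Proof of Lemma 4.1

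Write $s,r,N$ for $s_\ell,r_\ell,N_\ell$. For $\omega=re^{i\theta}$,

$$z(\omega)=\cosh s\cos\theta-i\sinh s\sin\theta.$$

Thus $|z|\le\cosh1<2$. Since $M$ is even, every grid angle is at distance at least $\pi/M$ from $\pi\mathbb Z$. Hence $|\operatorname{Im}z|\ge2s/M\ge K^{-3}$, which proves part 1.

For $1\le j\le M$, orthogonality of the roots of unity gives

$$\frac1M\sum_{\omega\in\Omega_\ell}F(\omega)\omega^{-j}=\sum_{p\ge0}(-r^M)^pa_{j+pM}.$$

As $r^M\le e^{-K}$, the terms with $p\ge1$ have total norm at most $\sum_{p\ge1}2(p+1)Me^{-pK}\le\delta^2$. Replacing $F$ by $\hat F$ adds at most $\gamma r^{-j}$. This proves part 2.

For part 3, note that $N\le180K\ln K\le M$, that $r^{-N}\le\delta^{-2}$, and that $r^{N+1}\le\delta^2$. Put $\rho=r^{2/3}$, so $1-\rho\ge1/(3K)$. On $|\omega|=\rho$, the error is at most

$$
N(\gamma+\delta^2)r^{-N/3}+\frac{2(N+1)\rho^{N+1}}{(1-\rho)^2}\le(2K^{26}+K^5)\delta^{4/3}\le\delta,
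$$

because $\delta^{1/3}=K^{-30}$. ∎

### A.5 Proof of Theorem 4.2

Call an outcome *bad* if it is a failure or lacks the claimed accuracy. Let $\epsilon_\ell$ be the largest probability of a bad outcome at stage $\ell$, over all vertices.

Stage $0$ explores $O(\log K)$ levels, so it costs $\Delta^{O(\log K)}$. Its error is at most $\sum_{j>200\ln K}2je^{-j}\le\delta$. Hence $\epsilon_0=0$.

A call at stage $\ell\ge1$ makes at most $MK^{191}=K^{193}$ recursive calls and $K^{O(1)}$ other operations. This proves the time bound.

For the error probability, imagine drawing all the outcomes $p_u$ independently in advance. Form a *corrected cache* by replacing each bad outcome with the true function $F_u$. Every table obtained from it is accurate, and it is independent of the random choices of the descents. By Theorem 3.3 and Lemma 4.1, a run on the corrected cache is bad with probability at most $5Me^{-K/2}\le e^{-K/3}$.

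The actual run agrees with this run until it first reads a bad entry. In the actual run, each newly read entry is independent of the history, so it is bad with probability at most $\epsilon_{\ell-1}$. Therefore

$$\epsilon_\ell\le K^{193}\epsilon_{\ell-1}+e^{-K/3}.$$

Since $\ell\le\log_{3/2}K$, we get $\epsilon_\ell\le\ell K^{193\ell}e^{-K/3}\le e^{-K/4}$. ∎

### A.6 Proof of Theorem 4.3

Choose $K$ as in Section 3, with $K\ge2(k+1)$ and $K\ge1/\epsilon$. Let $L=O(\log k)$ be the first stage with $s_L\le1/(k+1)$. Then $s_L\ge1/K$, and $r_L^{-j}\le e$ for $j\le k+1$.

Maintain a cache $p_u=\mathrm{Approx}(u,L)$, filled on demand. The algorithm below reads $K^{O(1)}$ entries, so Theorem 4.2 gives the running time. As in A.5, we may analyze it on a fixed corrected cache, at a cost of $K^{O(1)}e^{-K/4}$ in probability. For $\omega\in\Omega_L$, let $\tilde x^\omega$ and $\pi_\omega$ be the amplitudes and the stopping law, started from $o$, for the table $p_u(\omega)$.

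**Step 1: approximating $\psi$.** Expand $f=\sum_{j=1}^{k+1}b_jU_{j-1}$. The coefficients are

$$b_j=\frac2\pi\int_0^\pi f(\cos\theta)\sin\theta\sin(j\theta)\,d\theta,$$

so $|b_j|\le1$ by Cauchy–Schwarz. Define

$$c_\omega=-\frac1{2M}\sum_{j=1}^{k+1}b_j\omega^{-j},\qquad y=\sum_{\omega\in\Omega_L}c_\omega\tilde x^\omega.$$

Then $|c_\omega|\le K/M$.

Apply Lemma 4.1(2) to the vector function $(H-z(\omega))^{-1}e_o$, whose coefficients are $a_j=-2U_{j-1}(H)e_o$. By Lemma 3.1(2), we may take $\gamma=2K^{13}\delta$. Since $y-\psi=-\frac12\sum_jb_j(\hat a_j-a_j)$, we obtain

$$\|y-\psi\|\le K^{15}\delta.$$

Returning $y_o$ proves part 1.

**Step 2: sampling.** Choose $\omega$ uniformly and run its descent. The resulting vertex has law $\bar\pi=M^{-1}\sum_\omega\pi_\omega$. Cauchy–Schwarz and Lemma 3.2 give

$$|y_u|^2\le\frac{K^2}M\sum_\omega|\tilde x_u^\omega|^2\le4K^8\bar\pi(u)\le K^9\bar\pi(u).$$

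Accept $u$ with probability $|y_u|^2/(K^9\bar\pi(u))$. This number is computable from the entries on the path to $u$ and at the children of $u$.

One trial outputs $u$ with probability $|y_u|^2/K^9$. Since $\|y\|\ge1/(2K)$, one of $K^{12}$ trials is accepted, except with probability $e^{-K/4}$. Some descent is aborted with probability at most $K^{12}e^{-K^2/8}$.

Without the length limit, the first accepted vertex has law $|y_u|^2/\|y\|^2$. Its total variation distance from the target is at most

$$\Big\|\frac y{\|y\|}-\frac\psi{\|\psi\|}\Big\|\le\frac{2\|y-\psi\|}{\|\psi\|}\le2K^{16}\delta.$$

All the errors together are at most $1/K\le\epsilon$. ∎

### A.7 Proof of Corollary 4.4

Let $k=\lceil e^2t+\ln(8/\epsilon)\rceil$. On $[-1,1]$, the degree-$k$ Taylor polynomial of $e^{-itx}$ has error at most $t^{k+1}/(k+1)!\le e^{-k}\le\epsilon/8$. Replacing the exponential by this polynomial changes the normalized distribution by at most $\epsilon/4$. Apply Theorem 4.3 to one half of the polynomial, with accuracy $\epsilon/4$.

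The Laplacian of a binary tree has norm at most $6$, so we rescale it and the time by this factor. In the original time scale, the probability of level $n$ is a $12$-Lipschitz function of $t$. On a grid of spacing $n^{-c}/24$ in $[0,n^c]$, some time therefore has probability at least $n^{-c}/2$. Take $O(n^c)$ samples at every grid time, with $\epsilon=n^{-c}/4$. One of them is at level $n$ with probability at least $2/3$. ∎

### A.8 Proof of Lemma 5.1

**Step 1: two distributions.** Index the children of a last-layer gate by $\mathbb Z_B$. Index the children of every other gate by the maps $\varphi:\mathbb Z_B\to\mathbb Z_B$.

Each gate $v$ receives a coloring $\chi_v:\mathbb Z_B\to\{0,1\}$. The top coloring is fixed and has $B/2$ ones. Among the gates above the last layer, the arithmetic gates are *active* in distribution $\mathcal D_1$, and the harmonic gates are active in $\mathcal D_0$. The colorings are passed down as follows, with all random choices independent.

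- An inactive gate gives $\chi_v$ to every child.
- An active gate draws a uniform map $\zeta_v:\mathbb Z_B\to\mathbb Z_B$, and gives $\chi_v\circ(\varphi+\zeta_v)$ to child $\varphi$.
- A last-layer gate draws a uniform permutation $\nu_v$, and gives the bit $\chi_v(\nu_v(i))$ to child $i$.

**Step 2: their values.** Let $\rho_v$ be the fraction of ones in $\chi_v$. A last-layer gate has value $1+2\rho_v$. Whatever $\zeta_v$ is, the fractions at the children of an active gate have exactly the empirical distribution $\operatorname{Bin}(B,\rho_v)/B$. By induction from the bottom, the value of a gate depends only on its layer and on $\rho_v$. In particular, an inactive gate has the same value as each of its children.

Under $\mathcal D_1$, every gate therefore has value $1+2\rho_v$, and $\operatorname{val}(x)=2$.

Under $\mathcal D_0$, we have $1/\operatorname{val}(x)=\mathbb E[1/(1+2\rho)]$, where $\rho$ results from $B^2$ steps of binomial resampling started at $1/2$. Each step preserves $\mathbb E\rho$ and multiplies $\mathbb E[\rho(1-\rho)]$ by $1-1/B$. The identity

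$$\frac1{1+2\rho}=1-\frac{2\rho}3-\frac{4\rho(1-\rho)}{3(1+2\rho)}$$

then gives $(2-e^{-B})/3\le1/\operatorname{val}(x)\le2/3$. Hence $|\operatorname{val}(x)-3/2|\le e^{-B}$. So each $\mathcal D_b$ is supported on $P^{-1}(b)$.

**Step 3: indistinguishability.** Consider a deterministic algorithm that makes $q<B$ distinct queries. We answer a query by passing a label upward through its ancestors in the even layers.

The initial label is $\nu_v(i)$. An even-layer gate $u$ passes label $\lambda$ to its grandparent as

$$\theta_u(\lambda)=\varphi_u(\lambda)+\zeta_{a(u)}(\lambda).$$

Here $a(u)$ is whichever of the parent and grandparent of $u$ is active, and $\varphi_u$ is the index of the child of $a(u)$ on the path to $u$. The answer is the top color of the final label.

Define an *ideal process* with the same random permutations, in which the $\theta_u$ are independent uniform maps. It does not depend on $b$. Sample both processes lazily. A *clash* occurs when $\theta_u$ and $\theta_{u'}$ are evaluated at the same label, for distinct gates $u,u'$ with a common grandparent. Before the first clash, each new evaluation under $\mathcal D_b$ uses a fresh entry of some $\zeta$. The real and ideal processes can therefore be coupled to agree until a clash occurs.

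We bound the probability of a clash in the ideal process. Condition on the first $j-1$ queries and all their labels, which also fixes query $j$. A first clash during this query requires a new evaluation $\theta_u(\lambda)$. Its label $\lambda$ must have just been drawn. Otherwise an earlier query produced the same label and went on to evaluate $\theta_u(\lambda)$.

A freshly drawn label takes any specified value with probability at most $1/(B-q)$. Each earlier query can clash with query $j$ in at most one layer, namely the even layer just below their lowest common even-layer ancestor. It has one label in that layer. Hence

$$\Pr[\text{clash}]\le\sum_{j\le q}\frac{j-1}{B-q}\le\frac{q^2}{2(B-q)}.$$

The acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ thus differ by at most $q^2/(B-q)$. By averaging, the same holds for randomized algorithms. A difference of $1/3$ requires $3q^2+q\ge B$, so $R(P)\ge\sqrt B/2$.

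**Step 4: composition.** We use the theorem of Gavinsky, Lee, Santha and Sanyal [11]. For every relation $f\subseteq\{0,1\}^m\times S$ and every partial Boolean function $g$,

$$R_{1/3}(f\circ g^m)=\Omega\Big(R_{4/9}(f)\sqrt{R_{1/3}(g)}\Big),$$

where the subscript is the allowed error.

For a partial Boolean function $f$, majority voting gives $R_{4/9}(f)=\Omega(R_{1/3}(f))$. Composition is associative, so we may take $f=P_{j-1}$ and $g=P$. This gives $R(P_j)\ge cB^{1/4}R(P_{j-1})$ for a constant $c>0$. Since $R(P_0)=1$, we conclude that $R(P_J)\ge(cB^{1/4})^J=B^{\Omega(\log B)}$. ∎

### A.9 Proof of Lemma 5.2

View the value of a gadget as a sphere-valued function of $z$ and its inputs. The one-child rule is holomorphic everywhere. The two-child rule is holomorphic unless both children have value $\infty$. Thus, near $z=1$, Inv is holomorphic for every input, and Sum is holomorphic unless both inputs are $\infty$.

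Give the right half-plane $\mathbb H$ its hyperbolic distance, and let $\mathcal K$ be the closed unit neighborhood of $[1,3]$. The gadgets AM and HM are holomorphic near $\{1\}\times\mathcal K^2$. By compactness, for small $\eta$ and inputs in $\mathcal K$, their outputs at $z=1+i\eta$ are within hyperbolic distance $C\eta$ of the exact means.

The exact means are holomorphic maps $\mathbb H^2\to\mathbb H$. By the Schwarz–Pick lemma for the bidisc, they are $1$-Lipschitz with respect to the larger of the two input distances.

Suppose the inputs of $\Phi$ are within distance $E$ of intended values in $\{1,3\}$. All intended intermediate values lie in $[1,3]$. By induction on depth, the output is within $E+CD\eta$ of its intended value, provided this bound is at most $1$.

The intended output is within $O(e^{-B})$ of $3/2$ or $2$. Near these points, Amp has a constant Lipschitz bound in both its input and $z$.

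Let $E_j$ be the largest distance between the value of $\mathcal S_j(x)$ and $1+2P_j(x)$, over the domain of $P_j$. For some constant $\Lambda\ge2$, we have shown that

$$E_0\le\Lambda\eta,\qquad E_j\le\Lambda(E_{j-1}+D\eta+e^{-B}),$$

as long as the right side is below a small constant. Induction gives

$$E_j\le2\Lambda^{j+1}(D\eta+e^{-B})=O(B^{-4})\qquad(j\le J).$$

For large $B$, this also verifies the smallness condition at every step. Hyperbolic and Euclidean distances are comparable on $\mathcal K$, which completes the proof. ∎

### A.10 Proof of Lemma 5.3

Take $z=1+i\eta$ as in Lemma 5.2, and let $u$ be the exit. By (1), $e_u^T(H-z)^{-1}e_o$ is the product of the values along the path from $o$ to $u$. We estimate this product in three parts.

**Terminals.** Let $d_j$ be the determinant of $H-z$ restricted to the bottom $j$ vertices of a hanging path. Then $d_0=1$, $d_1=1-z$ and $d_{j+1}=(2-z)d_j-d_{j-1}$. Write $2-z=2\cos\theta$, with $\theta=\pi/3+O(\eta)$. Then

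$$d_j=\frac{\cos((j+\frac12)\theta)}{\cos(\theta/2)}.$$

For $1\le m\le B^5$, both $d_{3m}$ and $d_{3m-1}$ equal $(-1)^m+O(m\eta)$. Every terminal therefore has value $d_{3m-1}/d_{3m}=1+O(B^{-3})$. The product of the values along it is $1/d_{3m}$, which has modulus $1+O(B^{-3})$.

**Switches.** At $z=1$, $\beta\in\{1,3\}$ and $g_0=g_1=1$, no Sum in a switch has two infinite arguments, and the output is finite. So the switch is holomorphic near these two points. When $z=1$ and $\beta=1+2b$, it equals $g_b$ identically. By Lemma 5.2, a switch in stage $i$ therefore satisfies

$$\mathrm{Sw}=g_{\sigma_i}+O(B^{-4}),\qquad\frac{\partial\,\mathrm{Sw}}{\partial g_{\sigma_i}}=1+O(B^{-4}),$$

uniformly for $g_0,g_1$ near $1$. By induction over the $B$ stages, every switch has value $1+O(B^{-3})$, so these estimates apply throughout.

Equation (1) gives $\partial g_v/\partial g_c=g_v^2$ for a child $c$ of $v$. Since the selected input is used once, the derivative above is the square of the product of the values along the selected route through the switch. The route to terminal $\sigma$ takes the selected input at every stage. All the switches together thus contribute a factor of modulus $1+O(B^{-3})$.

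**The root.** Its value is $1/(1-z-g)$ with $g=1+O(B^{-3})$, so its modulus is also $1+O(B^{-3})$.

Combining the three parts gives $|e_u^T(H-z)^{-1}e_o|\ge1/2$. Now use

$$(H-z)^{-1}=i\int_0^\infty e^{izt}e^{-itH}\,dt.$$

Put $T=\eta^{-1}\ln(4/\eta)$. Since $\Lambda^J=B^{\log_2\Lambda}$, we have $T=n^{O(1)}$. The integral over $t>T$ has norm at most $1/4$. Therefore

$$\int_0^T|e_u^Te^{-itH}e_o|\,dt\ge\frac14,$$

and Cauchy–Schwarz gives the claim. ∎

### A.11 Proof of Theorem 5.4

Penetrability follows from Lemma 5.3.

For the lower bound, name each vertex by its path from the root, and allow the algorithm to query any name. The shape of the tree is fixed outside the gadgets $\mathcal S_0$ and the terminals. So a query to $\mathcal T^\circ(\mathbf x)$ can be answered from at most one bit of $\mathbf x$.

Suppose an algorithm solves either task with $Q$ queries. Run it on $\mathcal T^\circ(\mathbf x)$, and list the terminals touched by its queries or its output. The list has at most $Q+1$ elements.

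This run agrees with the run on $\mathcal T(\mathbf x)$ until terminal $\sigma$ is touched. Hence the list contains $\sigma$ with probability at least $1/3$, for either task. Returning a random element of the list computes all $B$ values $P_J(x^i)$ with probability at least $1/(3(Q+1))$, using at most $Q$ bit queries.

If $Q\ge R(P_J)$, Lemma 5.1 finishes the proof. Otherwise, Yao's principle gives a distribution $\mu$ on the domain of $P_J$ under which every deterministic algorithm with $Q$ queries succeeds with probability at most $2/3$. Draw $x^1,\dots,x^B$ independently from $\mu$. We claim that $Q$ queries compute all $B$ values with probability at most $(2/3)^B$. This is a case of [20], and we include the short argument.

It suffices to consider deterministic algorithms. For a partial assignment $a$ to one instance, let $V(a,j)$ be the best success probability with $j$ further queries, conditional on $a$. Suppose instance $i$ has received $q_i$ queries, with answers $a_i$. Put

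$$Z=\prod_{i=1}^BV(a_i,Q-q_i).$$

The instances remain independent given the transcript. By the definition of $V$, a query cannot increase the expectation of its instance's factor. So $Z$ is a supermartingale, and it starts at a value of at most $(2/3)^B$. At the end, the conditional probability that all the answers are correct is at most $\prod_iV(a_i,0)\le Z$. This proves the claim.

It follows that $3(Q+1)\ge(3/2)^B$. In both cases $Q\ge B^{\Omega(\log B)}=n^{\Omega(\log n)}$. ∎
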